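# Exact Gaussian Channel Simulation with a Fixed Quantization Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotated dithered quantization approximates a Gaussian channel by rounding a randomly rotated input with a fixed step $s$ and perturbing the result at the decoder. We show that changing only the law of the perturbation makes the simulation exact, provided $s$ is below a threshold $s^*$ and the dimension is a large enough multiple of four. Equivalently, the standard Gaussian distribution is then a mixture of uniform distributions on congruent cubes. We give a single-letter characterization of $s^*$ and prove that $2\sqrt{\ln 4}<s^*\le\sqrt{2\pi}$. The fixed step can therefore exceed the minimum step of every exact scalar layered quantizer. The proof does not bound the required dimension.

## I. Introduction

In channel simulation, an encoder observes $X$ and sends a message from which a decoder, using shared randomness, produces a sample of $P_{Y|X}$. The Gaussian channel is the main case of interest in learned compression and differential privacy [1]. Subtractive dithering [2] is an attractive way to implement it, since the encoder only rounds, but its error is uniform.

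Exact Gaussian errors are usually obtained by randomizing the step. Wilson's layered couplers [3] and the related layered quantizers [4], [5] write the normal distribution as a mixture of uniform distributions on intervals of different lengths. For fixed-length coding the smallest step matters, and the shifted version keeps it at least $2\sqrt{\ln4}\approx2.355$ standard deviations [3], [6]. In higher dimensions, Ling and Li combine random scales with dissections of the cell [7] or with rejection sampling [8]. With a fixed step, the dithered Gaussian mechanism [9] has an error that is the sum of a Gaussian and a uniform variable.

Kobus, Theis and Gündüz [10] combine a fixed step with a random rotation and an i.i.d. perturbation at the decoder. By matching two moments, they obtain an error within KL divergence $O(n^{-1})$ of an $n$-dimensional Gaussian.

We ask whether any perturbation makes that divergence zero. There are reasons to expect none does. The Gaussian has no uniform convolution factor, and both i.i.d. and rotationally invariant perturbations fail at every step size. Nevertheless, a suitable perturbation exists. To our knowledge, this was not known for any positive step.

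Our contributions, for unit noise variance, are the following:

- We prove that the scheme of [10] on the integer lattice can be made exact for every step $s<s^*$, in all sufficiently large dimensions divisible by four. For $s>s^*$ it is exact in no dimension. The threshold is given by a single-letter condition.
- We show that $2\sqrt{\ln4}<s^*\le\sqrt{2\pi}\approx2.507$.
- For inputs in a ball, we obtain exact fixed-length codes within $0.091$ bits per dimension of the optimum as the radius tends to infinity.

The proof draws on two classical subjects. Rigid motions of a cube span a dense space of functions, which is the Pompeiu property [11], and the corresponding integral transform can be inverted [12]. These facts give signed combinations of cubes. To obtain a positive one, we use a weighted Cauchy formula of the kind introduced by Berndtsson and Andersson [13], [14]. We prove the versions we need.

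**Notation.** We write $h=s/2$ and $\lfloor\cdot\rceil$ for coordinatewise rounding. The vectors $U,U'$ are uniform on $[-\frac12,\frac12)^n$, and $\log$ is to base two. The constant $C$ may change from line to line.

## II. Rotated Dithered Quantization

Let $n\ge2$. The encoder and decoder share a Haar rotation $R\in SO(n)$ and a dither $U'$, and the decoder draws a perturbation $Z\in\mathbb R^n$. These are independent of each other and of $X$. The message and output are
$$K=\lfloor R^\top X/s-U'\rceil,\qquad Y=R\big(s(K+U')+Z\big).$$
For every input, $Y-X$ is distributed as $R(sU+Z)$, with $R,U,Z$ independent [10]. Given $R$ and $Z$, this error is uniform on a cube of side $s$.

**Definition 1.** A step $s>0$ is *exact in dimension $n$* if $R(sU+Z)\sim\mathcal N(0,I_n)$ for some $Z$. Equivalently, $\|sU+Z\|^2\sim\chi_n^2$. Let $s^*$ be the supremum of the steps that are exact in some dimension.

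We first record some elementary obstructions.

**Proposition 2.**

(a) An exact perturbation $Z$ is neither i.i.d. nor rotationally invariant.

(b) An exact step satisfies $s\le\sqrt{2\pi}$. If $s\mathbb Z^n$ is replaced by any fixed lattice, exactness requires cell volume at most $(2\pi)^{n/2}$.

(c) Let $S,Z$ be scalars, with $(S,Z)$ independent of $U_1$. If $SU_1+Z\sim\mathcal N(0,1)$ and $S\ge s$ almost surely, then $s\le2\sqrt{\ln4}$.

*Proof.* (a) In the i.i.d. case, Laplace transforms give $(sU_1+Z_1)^2\sim\chi_1^2$. Attaching a random sign to $Z_1$ then makes $sU_1+Z_1$ Gaussian, although its characteristic function vanishes at $2\pi/s$. In the invariant case, $RZ$ and $sRU$ are independent. By Cramér's theorem, independent summands of a Gaussian are Gaussian, whereas $sRU$ is bounded and nonconstant.

(b) The error density is at most the reciprocal of the cell volume.

(c) Let $0<y<s/2$. An interval of length at least $s$ that contains $x$ also contains $x-y$ or $x+y$. Hence the standard normal density satisfies $\varphi(x)\le\varphi(x-y)+\varphi(x+y)$ for almost every $x$, and by continuity at $x=0$. This gives $y^2\le\ln4$. ∎

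## III. Outline of Exact Simulation

For an offset $z$, define
$$L_z(p)=\frac1s\int_{z-h}^{z+h}e^{-py^2}\,dy,\qquad u_z(p)=\sqrt{1+2p}\;L_z(p).$$
The function $L_z(p)$ is entire in both variables. The function $u_z$ is the Laplace transform of $(sU_1+z)^2$ divided by that of $\chi_1^2$. Exactness therefore means that
$$F_Z(p):=\mathbf E\prod_{i=1}^nu_{Z_i}(p)$$
equals $1$ on the half-plane $\operatorname{Re}p>-\frac12$.

**Definition 3.** A step $s$ is *admissible* if, for every complex $q$ with $\operatorname{Re}q>-\frac12$, there are a real random variable $T$ of finite variance and a number $c\ge0$ such that
$$\ell(p)=\mathbf E\ln|u_T(p)|-c\operatorname{Re}p\tag{1}$$
satisfies $\ell(p)\le\ell(q)$ for all real $p>-\frac12$.

**Theorem 4.** Every exact step is admissible. Conversely, if $s_1$ is admissible, then every $0<s<s_1$ is exact in all sufficiently large dimensions divisible by four. In particular, $s^*$ is the supremum of the admissible steps.

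The first assertion rests on the following reduction to one coordinate.

**Proposition 5.** Suppose $F_Z(p)<\infty$ for all real $p>-\frac12$. Let $\operatorname{Re}q>-\frac12$ and $F_Z(q)\ne0$. Then some $T$ of finite variance satisfies
$$n\,\mathbf E\ln\frac{u_T(p)}{|u_T(q)|}\le\ln\frac{F_Z(p)}{|F_Z(q)|}\qquad\text{for all }p>-\tfrac12 .$$

*Proof.* Reweight the law of $Z$ by $\prod_i|u_{Z_i}(q)|$. The normalizing constant is at least $|F_Z(q)|$. The new law has finite variance, since $|L_z(q)|\le L_z(\operatorname{Re}q)$ and $F_Z$ is finite at a point to the left of $\operatorname{Re}q$.

Apply Jensen's inequality to $\ln\prod_i\big(u_{Z_i}(p)/|u_{Z_i}(q)|\big)$ under this law, and let $T$ be a uniformly chosen coordinate. The logarithm of each factor is at least $-C(1+Z_i^2)$, so the expectation splits into a sum. ∎

*Proof of Theorem 4.* If $s$ is exact, Proposition 5 with $F_Z=1$ gives admissibility with $c=0$.

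The converse is proved in full in the Appendix, in three stages. First, an explicit identity in four coordinates realizes any small analytic correction to $F_Z$. Second, admissibility supplies perturbations whose transforms peak at any prescribed point. Third, a mixture of their high powers is close to $1$ on a real interval. We write the remaining error as the transform of a signed measure dominated by that mixture, so adding it preserves positivity. ∎

## IV. Step Size Analysis

**Theorem 6.** We have $2\sqrt{\ln4}<s^*\le\sqrt{2\pi}$.

*Proof.* The upper bound is Proposition 2(b). For the lower bound, we find an admissible step above $2\sqrt{\ln4}$.

*A sufficient condition.* For $Z\in[-h,h]^2$, let $\Psi(r)$ be $s^2e^{r^2/2}$ times the average density of $sU+Z$ on the circle of radius $r$. If $\Psi$ is Lipschitz and nonincreasing, integration by parts gives
$$F_Z(p)=\frac{2\pi}{s^2}\Big(\Psi(0)-\int_0^\infty e^{-(1+2p)r^2/2}\,|\Psi'(r)|\,dr\Big).$$
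Thus $F_Z$ is positive, increasing and concave on $(-\frac12,\infty)$, and $|F_Z(q)|\ge F_Z(\operatorname{Re}q)$. Take $2c=(\ln F_Z)'(\operatorname{Re}q)$. Concavity of $\ln F_Z$ and Proposition 5 then show that $s$ is admissible.

*Three perturbations.* Set $h=\sqrt{\ln4}$. Let $g$ be nonincreasing on $[0,h]$, with $g(0)=1$ and $g(h)=\frac12$. Extend it by $g(y)=1-g(s-y)$ on $[h,s]$ and by zero beyond. Then $g(|y|)/s$ is the density of $sU_1+Z_1$, where $\mathbf P\{Z_1\ge z\}=g(z+h)$ on $[-h,h]$. Independent coordinates with profiles $g_1,g_2$ give
$$\Psi(r)=e^{r^2/2}\,\mathbf E\big[g_1(r\cos\theta)\,g_2(r\sin\theta)\big],\qquad\theta\sim\mathrm{Unif}[0,\pi/2].$$

For $\Psi_0$, take $g_1=g_2=g$ with $g(y)=e^{-y^2/2}$ on $[0,h]$. For $y=s-x\in(h,s)$,
$$\frac{d}{dy}\ln\big(e^{y^2/2}g(y)\big)=s-\frac{x}{1-e^{-x^2/2}}<0 .$$
Indeed, the fraction equals $s$ at $x=h$, and it is decreasing because $e^{x^2/2}<1+x^2$ on $(0,h]$. Hence $\Psi_0'=0$ on $[0,h]$ and $\Psi_0'<0$ on $(h,\sqrt2s)$.

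For $\Psi_1$, take the two profiles $e^{-y^2/2}\big(1\pm\delta y^4(h^2-y^2)\big)$, which are nonincreasing for small $\delta>0$. The terms linear in $\delta$ cancel. The fourth and sixth moments of $\cos\theta\sin\theta$ are $3/128$ and $5/1024$, so for $t=r^2/h^2\le1$,
$$\Psi_1=1-\frac{\delta^2h^{12}}{1024}\,(24t^4-24t^5+5t^6).$$
The polynomial has derivative $6t^3(16-20t+5t^2)$, which is positive on $(0,1]$. Thus $\Psi_1'<0$ on $(0,h]$.

For $\Psi_2$, take both profiles equal to $1-y/s$. Then $\Psi_2'(0)=-4/(\pi s)$.

*Mixing.* All three derivatives are continuous, and all three functions are positive exactly on $[0,\sqrt2s)$. Every profile has $g'/g\to-\infty$ as $y\uparrow s$, so $\Psi_i'/\Psi_i\to-\infty$ as $r\uparrow\sqrt2s$.

Choose $\lambda_2>0$ so small that $(\Psi_1+\lambda_2\Psi_2)'<0$ on $[0,h]$, and hence slightly beyond $h$. For small $\lambda_1>0$, the mixture $\Psi\propto\Psi_0+\lambda_1(\Psi_1+\lambda_2\Psi_2)$ then has $\Psi'<0$ throughout $[0,\sqrt2s)$. By the behavior at the right endpoint, $\Psi'\le-\kappa r\Psi$ for some $\kappa>0$.

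Multiply $sU+Z$ by $\sqrt{1+\kappa}$. The new function $\Psi$, evaluated at $r\sqrt{1+\kappa}$, is $e^{\kappa r^2/2}\Psi(r)$, which is nonincreasing. The step $2\sqrt{(1+\kappa)\ln4}$ is therefore admissible. ∎

By Proposition 2(c), no exact scalar dithered quantizer can keep its step this large, even when its step and offset are random.

## V. Excess Information Analysis

Fix $s\in(2\sqrt{\ln4},s^*)$ and a dimension $n$ in which it is exact.

**Proposition 7.** If $X$ has finite second moment, then
$$H(K\mid R,U')\le I(X;Y)+0.812\,n .$$
For inputs in the ball $B_r$ of radius $r$, let $M^*$ be the least number of messages of any exact scheme with shared randomness. Given $R$ and $U'$, the message $K$ takes at most $M$ values, where
$$\log M\le\log M^*+0.091\,n+n\log\big(1+s\sqrt n/r\big).$$

*Proof.* By [10, Prop. 6], the excess information is at most $n\log(\sqrt{2\pi e}/s)<0.812\,n$.

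Every cell meeting $B_r$ lies in $B_{r+s\sqrt n}$, so we may take $M\le\operatorname{vol}(B_{r+s\sqrt n})/s^n$. For the lower bound we use the argument of [15]. Sum the decoder's output laws over all $M^*$ messages and average over the shared randomness. The result has mass $M^*$ and dominates $\mathcal N(x,I_n)$ for every $x\in B_r$. Hence $M^*\ge(2\pi)^{-n/2}\operatorname{vol}(B_r)$. Finally, $\log(\sqrt{2\pi}/s)<0.091$. ∎

The gain over layered quantization concerns fixed-length coding. For expected length, layered quantization has the smaller bound of $0.521$ bits per dimension [10]. By Proposition 2(b), the corresponding bound for an exact scheme on any fixed lattice is at least $\frac12\log e\approx0.721$ bits. Other lattices can thus improve our bound by less than $0.091$ bits per dimension.

## VI. Conclusion

In large dimensions and below a critical step, rotated dithered quantization can simulate the Gaussian channel exactly with no change to its encoder. We characterized this step and located it within $6.5\%$, but did not evaluate it. It remains open whether $s^*=\sqrt{2\pi}$, how small the dimension can be, and how efficiently the perturbation can be sampled.

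## Appendix

We prove the second assertion of Theorem 4. Fix $0<s<s_1$ and $\epsilon>0$. We show that the step $s/\sqrt{1+\epsilon}$ is exact, which suffices because $s$ and $\epsilon$ are arbitrary.

Let $J=[-\frac12,\frac1{2\epsilon}]$, let $D\subset\mathbb C$ be the closed disc with diameter $J$, and let $\phi$ be the density of $\mathcal N(0,\epsilon)$. For a finite complex measure $m$ on $\mathbb R^n$ and $0\le p<\frac1{2\epsilon}$, put
$$\mathcal Tm(p)=(1-2\epsilon p)^{-n/2}\int\prod_{i=1}^nL_{z_i}\Big(\frac{p}{1-2\epsilon p}\Big)\,m(dz).$$
A Gaussian integral gives $\mathcal T[\phi(\cdot-z)]=L_z$. This identity extends to complex $z$ and may be differentiated in $z$.

Define the convex cones
$$\mathcal K_n=\{(1+2p)^{n/2}\,\mathcal Tm:\ m\ge0\},$$
identifying functions with their analytic continuations. Product measures give $\mathcal K_n\mathcal K_{n'}\subset\mathcal K_{n+n'}$. If $1\in\mathcal K_n$, the corresponding $m$ is a probability measure under which $\|sU+Z\|^2\sim(1+\epsilon)\chi_n^2$. **Our goal is therefore to show that $1\in\mathcal K_n$.**

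Write $f\prec F$ if $f$ and $F$ arise in this way from measures $m'$ and $m$ on the same space with $|m'|\le m$. The relation is preserved by sums, products and integrals. (The measures integrated below can all be chosen continuous in their parameters, in total variation.) If $f\prec F$ and $f$ is real on the real axis, taking the real part of $m'$ shows that $F\pm f\in\mathcal K_n$.

### A. Small corrections

**Proposition 8.** There is an entire $\rho\in\mathcal K_4$, positive on $J$, with the following property. For every closed disc $D'$ concentric with and larger than $D$, there is $C$ such that every $g$ holomorphic near $D'$ satisfies
$$g\prec C\,\max_{D'}|g|\cdot\rho .$$
The measure representing $g$ depends linearly on $g$.

*Proof.* *Poles at $-\frac12$.* For $j=1,2$, let $f_j(y)=y^{2j-1}e^{-y^2/2}$ and
$$\omega_j(z)=-s\,\mathbf 1_{\{|z|\ge2\}}\sum_{k\ge0}f_j'(|z|+h+ks)\ \ge0 .$$
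By telescoping, the average of $\omega_j$ over $[y-h,y+h]$ is $f_j(|y|)$ whenever $|y|\ge2+h$. Hence
$$W_j:=\mathcal T[\phi*\omega_j]=\int L_z\,\omega_j(z)\,dz=\Big(\frac2{1+2p}\Big)^j+\text{an entire function}.$$
Keeping only $k=0$, and integrating over $|z|-|y|/(1+\epsilon)\in[2,3]$, gives
$$\phi*\omega_1(y)\ge\exp\Big(-\frac{y^2}{2(1+\epsilon)}-C(1+|y|)\Big).\tag{2}$$

Let $\nu=\phi(\cdot-s)+\phi(\cdot+s)$ and $m=\nu^{\otimes3}\otimes\big(\phi*(\omega_1+\omega_2)\big)$. The corresponding function
$$\rho=8(1+2p)^2L_s^3\,(W_1+W_2)$$
is entire and positive on $J$. Each factor of $m$ dominates, up to a constant, any fixed derivative of $\phi$ or of $\phi(\cdot-h)$.

*An identity in four coordinates.* Put $A_z^k=s\,\partial_z^kL_z$, so that $A_z^1=e^{-p(z+h)^2}-e^{-p(z-h)^2}$. Direct differentiation gives
$$A_0^2=-4hp\,e^{-h^2p},\qquad A_0^2A_h^2=8hs\,p^2e^{-5h^2p},$$
$$4A_0^4A_h^2-A_0^2A_h^4=-144hs\,p^3e^{-5h^2p},$$
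$$A_{a+h}^2+2p(a+s)A_{a+h}^1=-2sp\,e^{-pa^2}.$$
Multiply the last identity by $A_0^2\,p^2e^{-5h^2p}$. It follows that, for every complex $a$, the function $p^4e^{-6h^2p}e^{-pa^2}$ is a linear combination of three products $A_0^2A_0^iA_h^jA_{a+h}^k$, with coefficients affine in $a$.

*The Cauchy kernel.* Let $D'$ have center $p_0$ and radius $r$, exceeding the radius of $D$ by $\eta$. For $q=p_0-re^{-2i\theta}\in\partial D'$, integrate along the ray $a\in e^{i\theta}[0,\infty)$:
$$\frac1{p-q}=\int2a\,e^{qa^2}e^{-pa^2}\,da,\qquad p\in D.$$
On this ray $qa^2=p_0a^2-r|a|^2$, and so
$$\big|e^{qa^2}\phi(y-a)\big|=e^{-(\operatorname{Re}a)^2/2-\eta|a|^2}\,\phi(y-\operatorname{Re}a)\le Ce^{-\eta|a|^2/2}e^{-y^2/(2v)},$$
where $v=\epsilon+(1+\eta)^{-1}<1+\epsilon$. Differentiating $\phi$ adds only polynomial factors. By (2), the last coordinate remains dominated after shifting by $h$ and integrating over $a$. Thus $p^4e^{-6h^2p}/(p-q)=\mathcal Tm_q$ with $|m_q|\le Cm$, uniformly in $q\in\partial D'$.

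*General $g$.* The function $A_0^{2j}$ vanishes to order exactly $j$ at $p=0$. Matching first the pole at $-\frac12$, and then four Taylor coefficients at $0$, gives
$$\frac{g}{(1+2p)^2}=L_0^3\Big(\sum_{j=1}^2a_jW_j+\sum_{j=0}^3b_jA_0^{2j}\Big)+p^4e^{-6h^2p}g_1 .$$
Here $g_1$ is holomorphic near $D'$. The quantities $a_j,b_j,g_1$ are linear in $g$ and bounded by $C\max_{D'}|g|$. The first term has the required domination by the choice of $m$. For the last term, apply Cauchy's formula to $g_1$. ∎

Since $1\prec C\rho$, the proposition also holds with any fixed power of $\rho$.

Call an entire function $F\in\mathcal K_{4k}$ *interior* if $F-\delta\rho^k\in\mathcal K_{4k}$ for some $\delta>0$. Products and convex combinations of interior functions are interior. By Proposition 8, so are their sufficiently small real entire perturbations, with size measured on $D'$.

### B. Peak functions

We say that $F$ *peaks* at $\tau\in J$ if $F'(\tau)=0$, $F''(\tau)<0$, and $|F(x)|<F(\tau)$ for all other $x\in J$.

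**Proposition 9.** (i) For every $\tau\in J$, some interior function peaks at $\tau$. (ii) For every nonreal $q\in D$, some interior $F$ has $|F(q)|>\max_J|F|$.

*Proof.* It suffices to find an entire $F\in\mathcal K_{4k}$ with the stated property, together, in case (i), with entire $H_\pm\in\mathcal K_{4k}$ satisfying $\pm H_\pm'(\tau)>0$. In case (ii), we then add a small multiple of $\rho^k$. In case (i), we add a small multiple of $\rho^k+aH_\pm$, choosing the sign and $a\ge0$ so that its derivative at $\tau$ vanishes.

*Strict inequalities.* Let $q\in D\setminus\{-\frac12\}$, $\tau=\operatorname{Re}q$ and $\sigma=s/s_1$. Apply admissibility of $s_1$ at $\sigma^2q$, evaluate the resulting function at $\sigma^2p$, and add
$$\frac12\ln\Big|\frac{1+2p}{1+2\sigma^2p}\Big|-c'\operatorname{Re}p .$$
Choose $c'>0$ so that this term has zero slope at $\tau$. The term has negative second derivative on $(-\frac12,\infty)$, and is strictly larger at $\tau+i\xi$ than at $\tau$ when $\xi\ne0$.

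After multiplying $T$ by $\sigma$, the sum is a function $\ell$ of the form (1) for the step $s$, with $c>0$. If $q$ is real, it is the unique real maximizer of $\ell$, and $\ell''(q)<0$. Otherwise $\ell(q)$ strictly exceeds the supremum of $\ell$ over real arguments.

*Realizing $\ell$.* Let $z_1,z_2,\ldots$ be independent samples of $T$. The norm of $\ln L_z$ in $C^2(J)$ is at most $C(1+z^2)$. By the strong law of large numbers, we may fix a sequence for which $N^{-1}\sum_{i\le N}\ln|L_{z_i}|$ converges to $\mathbf E\ln|L_T|$, both in $C^2(J)$ and at $q$. For $N+1$ divisible by four, take
$$F=u_w\prod_{i=1}^Nu_{z_i}\in\mathcal K_{N+1},\qquad w>0,\quad w^2/N\to c .$$
For real $p$ and $w>h$,
$$(w-h)^2\le-(\ln L_w)'(p)\le(w+h)^2.\tag{3}$$
Therefore $F^{1/N}\to e^\ell$ uniformly on $J$.

*Nonreal $q$.* Two integrations by parts give
$$sL_w(q)=\frac{e^{-q(w^2+h^2)}}{qw}\Big(\sinh(qsw)+O\big(w^{-1}e^{|\operatorname{Re}q|sw}\big)\Big).$$
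Choose $w=\sqrt{cN}+O(1)$ with $sw\operatorname{Im}q\in\frac\pi2+\pi\mathbb Z$. Then $\ln|L_w(q)|=-w^2\operatorname{Re}q+O(w)$. Hence $|F(q)|^{1/N}\to e^{\ell(q)}$, which proves (ii).

*Real $\tau>-\frac12$.* By (3) and continuity, we can choose $w$ with $w^2/N\to c$ and $F'(\tau)=0$. It remains to show that $(\ln F)''<0$ on a neighborhood of $\tau$ in $J$ that does not depend on $N$.

The quantity $(\ln L_w)''(p)$ is the variance of $(w+y)^2$, where $y$ has density proportional to $e^{-2pwy-py^2}$ on $[-h,h]$. This density is at most $e^{|p|h^2}$ times the truncated exponential density of rate $\lambda=2pw$. The latter has variance $\lambda^{-2}-h^2/\sinh^2(\lambda h)\le\min\{h^2/3,\lambda^{-2}\}$. Consequently
$$(\ln L_w)''(p)\le(w+h)^2e^{|p|h^2}\min\{s^2/3,(pw)^{-2}\}.$$
If $\tau\ne0$, this is $o(N)$ near $\tau$, and $\ell''(\tau)<0$ suffices. If $\tau=0$, the equation $\ell'(0)=0$ gives $\mathbf ET^2+c=1-s^2/12$, and
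$$\ell''(0)+\frac{cs^2}3=-2+\frac{s^4}{180}+\frac{s^2}3(\mathbf ET^2+c)=-2+\frac{s^2}3-\frac{s^4}{45}\le-\frac34 .$$
In both cases, $F$ peaks at $\tau$ for large $N$. The factor $u_w$ has negative slope there, so some other factor has positive slope. Their $(N+1)$th powers serve as $H_\pm$.

*The endpoint $\tau=-\frac12$.* The function $V=(1+2p)W_1$ is entire and positive on $J$. By (3), we can fix $w$ so that $F_0=VL_w\in\mathcal K_2$ has $\kappa:=-(\ln F_0)'>0$ on $J$. Put $b=(1+2p)L_0/V$. Then $F_0b\in\mathcal K_2$ is entire, $b(\tau)=0$, and $b(p)\ge(p-\tau)/C$ on $J$.

For even $N$, take $F=F_0^N(1+\lambda b)$ with $\lambda=N\kappa(\tau)/b'(\tau)$. Then
$$(\ln F)'=\frac{N\kappa}{1+\lambda b}\Big(\frac{\kappa(\tau)\,b'}{\kappa\,b'(\tau)}-1-\lambda b\Big).$$
The bracket vanishes at $\tau$ and is at most $(C-\lambda/C)(p-\tau)$ on $J$. Thus $F$ peaks at $\tau$ for large $N$. Take $H_-=F_0^N$ and $H_+=F_0^N(1+\lambda b)^N$. ∎

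### C. Removing the error

Throughout this part, $q=x+i\xi$, and constants do not depend on $N$.

**Step 1: a compact family.** Suppose an interior $F$ peaks at $\tau_0$. For $\tau$ near $\tau_0$, the functions $\big(F(p)-F'(\tau)(p-\tau)\big)/F(\tau)$ are uniformly interior and peak at $\tau$ on a neighborhood of $J$. Cover $J$ by finitely many such families, raise them to a common degree, and combine them with a smooth partition of unity in $\tau$.

This gives uniformly interior functions $P_\tau$, smooth in $\tau$ on a compact interval $J'$ containing $J$ in its interior. For some $c_1>0$,
$$P_\tau(\tau)=1,\qquad P_\tau'(\tau)=0,\qquad|P_\tau(x)|\le1-c_1(x-\tau)^2\quad(x,\tau\in J').\tag{4}$$
Put $\alpha(\tau)=-P_\tau''(\tau)>0$. For small $|x-\tau|$ and $|\xi|$, evenness in $\xi$ gives
$$\ln|P_\tau(q)|=\ln P_\tau(x)+\xi^2\Lambda(\tau,x,\xi),\tag{5}$$
where $\Lambda$ is smooth and $\Lambda(x,x,0)=\alpha(x)/2$. In particular, $|P_x(q)|\ge1$ for $x\in J'$ and $|\xi|\le\eta_0$, for some $\eta_0>0$.

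By Proposition 9(ii) and compactness, there are finitely many interior $Q_i$ with $|Q_i|<1$ on $J$ and $\max_i|Q_i|>1$ on $D\cap\{|\xi|\ge\eta_0\}$. These inequalities persist for a slightly larger concentric disc $D''$, whose real diameter lies in the interior of $J'$.

Passing to powers, we may assume that the family $\mathcal P=\{P_\tau\}\cup\{Q_i\}$ lies in one cone $\mathcal K_d$. The function $\Omega=\max_{P\in\mathcal P}|P|$ is continuous and at least $1$ on $D''$.

**Step 2: a gain away from the real axis.** By Proposition 8, there is $\beta>0$ with $\beta(p-x)P\prec P$ for all $P\in\mathcal P$ and $x\in J'$. The dominated measure $m'$ may be taken real. Then $|m-i\beta\xi m'|\le\gamma m$, where $\gamma=\sqrt{1+\beta^2\xi^2}$. That is,
$$\big(1-i\beta^2\xi(p-x)\big)P\prec\gamma P.\tag{6}$$

There is $0<\eta\le\eta_0$ such that, for $q\in D''$ with $|\xi|\le\eta$ and all $\tau\in J'$,
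$$|P_\tau(q)|\le\gamma^{1/2}|P_x(q)|\,e^{-c_1(x-\tau)^2/2},\qquad\Omega(q)\le\gamma^{1/2}|P_x(q)|.\tag{7}$$
To see this, first let $|x-\tau|$ be small. By (4) and (5), $\ln|P_\tau(q)/P_x(q)|\le-c_1(x-\tau)^2+C|x-\tau|\xi^2$, and the last term is at most $\frac12\ln\gamma$. For the remaining $\tau$, use (4) and continuity in $\xi$. Finally, $|Q_i(q)|\le1$ for small $|\xi|$.

**Step 3: a reproducing formula.** Near each point of $D''$ with $|\xi|\ge\eta$, some $P\in\mathcal P$ satisfies $\gamma^{1/2}|P|\ge\Omega$. For $|\xi|<\eta$, the choice $P=P_x$ does so by (7).

We can therefore take a finite smooth partition of unity $\{\chi_k\}$ on $D''$ and functions $H_k\in\mathcal P$ such that $\gamma^{1/2}|H_k|\ge\Omega$ on the support of $\chi_k$. Here $H_0=P_x$, and $\chi_0=1$ for $|\xi|\le\eta/2$. Define
$$\Pi(q,p)=\frac{1-i\beta^2\xi(p-x)}{\gamma^2}\sum_k\chi_k(q)\frac{H_k(p)}{H_k(q)},\qquad M_q=\sum_k\chi_k(q)H_k\in\mathcal K_d .$$
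Then $\Pi(q,q)=1$ and $|M_q|\le\Omega$. By (6),
$$\Pi(q,\cdot)\prec\frac{M_q}{\gamma^{1/2}\,\Omega(q)},\qquad\text{and}\qquad\Pi(q,\cdot)\prec\frac{P_x}{\gamma\,|P_x(q)|}\ \text{ if }|\xi|\le\eta/2.\tag{8}$$

Choose a concentric disc $D'$ strictly between $D$ and $D''$. Let $\psi$ be smooth, supported inside $D''$, and equal to $1$ near $D'$. For any entire $\Delta$ and $p\in D$, the Cauchy–Pompeiu formula applied to $q\mapsto\psi(q)\Delta(q)\Pi(q,p)^{N+1}$ gives
$$\Delta(p)=\int_{D''}\Delta(q)\,\Pi(q,p)^N\,\Gamma(q,p)\,dx\,d\xi,\tag{9}$$
where, with $\bar\partial$ acting on $q$,
$$\Gamma(q,p)=-\frac{\Pi\,\bar\partial\psi+(N+1)\,\psi\,\bar\partial\Pi}{\pi(q-p)} .$$
Since $\Pi(q,q)=1$ and $\Pi$ is holomorphic in $p$, the function $\bar\partial\Pi$ vanishes at $p=q$. Thus $\Gamma(q,\cdot)$ is holomorphic near $D'$ and bounded on it by $CN$. For fixed $j\ge1$, Proposition 8 gives $\Gamma(q,\cdot)\prec CN\rho^j$.

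**Step 4: the mixture.** Fix $\vartheta$ with $(1+\beta^2\eta^2/4)^{-1/4}<\vartheta<1$. Define two elements of $\mathcal K_{Nd+4j}$,
$$F=\rho^j\int_{J'}\sqrt{\frac{N\alpha(\tau)}{2\pi}}\;\frac{P_\tau^N}{\rho(\tau)^j}\,d\tau,\qquad B=\vartheta^N\rho^j\int_{D''}M_q^N\,dx\,d\xi .$$
Here $J'$ is taken, in Step 1, small enough that $\rho>0$ on it. We apply (9) to $\Delta=1-F-B$ and split the integral into two regions.

*The region $|\xi|>\eta/2$.* On $D''$ we have $|\Delta|\le C\sqrt N\,\Omega^N$. By (8), the integrand of (9) is dominated by $CN^{3/2}\gamma^{-N/2}\rho^jM_q^N$. For large $N$ the coefficient is at most $\vartheta^N$, so the contribution of this region is dominated by $B$.

*The region $|\xi|\le\eta/2$.* By (7) and $|B|\le C\vartheta^N\Omega^N$, we have $|\Delta(q)|\le C\gamma^{N/2}|P_x(q)|^N$.

Moreover, $\Delta(q)\to0$ uniformly when $\xi=y/\sqrt N$ with $y$ bounded. Indeed, $\Omega^N$ is then bounded, so $B\to0$. For $\tau=x+t/\sqrt N$, Taylor expansion gives $P_\tau(q)^N\to e^{-\alpha(x)(t-iy)^2/2}$, and (7) bounds its modulus by $Ce^{-c_1t^2/2}$. The limit has integral $\sqrt{2\pi/\alpha(x)}$ over $t$, so $F(q)\to1$.

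The integral of $\sqrt N\gamma^{-N/2}$ over $|\xi|>y/\sqrt N$ tends to zero as $y\to\infty$, uniformly in large $N$. Combining these estimates,
$$\sup_x\int_{|\xi|\le\eta/2,\ q\in D''}\frac{|\Delta(q)|}{\gamma^N|P_x(q)|^N}\,d\xi=o(N^{-1/2}).$$
By (8), the contribution of this region is dominated by $o(\sqrt N)\,\rho^j\int_{J'}P_x^N\,dx$, and hence by $F$ for large $N$.

We conclude that $\Delta\prec F+B$. Since $\Delta$ is real on the real axis,
$$1=F+B+\Delta\in\mathcal K_{Nd+4j}$$
for all large $N$. Taking $j=1,\ldots,d/4$ covers every sufficiently large multiple of four, which completes the proof of Theorem 4. ∎
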